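\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\pr}{\mathbf{P}}
\newcommand{\ep}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ball}{\mathbf{B}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE \bf Almost Sure Safe Stabilization of Noise-Excited Time-Delay Systems without Transversality or Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a Lyapunov-Krasovskii functional and a barrier-Krasovskii functional can be merged into one controller for a stochastic nonlinear time-delay system. We assume that the first functional can be decreased by small inputs near the origin, that the second is proper and can be decreased where it is large, and that the noise cannot vanish for a whole delay interval in the set where a nominal controller is trapped. Under these assumptions, some time-invariant feedback gives almost sure safety, stability in probability and almost sure convergence on the whole open safe set if and only if, from every safe history, some input approaches the origin safely with positive probability. Neither transversality nor compatibility of the two functionals is required, and one scalar noise can suffice. The feedback is continuous, is locally Lipschitz away from the origin, and is given by a formula with two tuning parameters, whose thresholds are not estimated. Examples show that neither the noise condition nor the decrease of the barrier can be omitted.
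\end{abstract}

\begin{IEEEkeywords}
Control barrier functionals, delayed feedback, safe accessibility, safe stabilization, stochastic time-delay systems.
\end{IEEEkeywords}

\section{Introduction}
\label{sec-intro}

Vehicles, robots and other safety-critical systems have to reach an operating point without entering forbidden states on the way. The two tasks are usually certified separately, the first by a control Lyapunov function \cite{Sontag} and the second by a control barrier function \cite{Ames}. Barrier methods are available for stochastic systems \cite{Clark, So}, for time-delay systems \cite{Kiss, Ren} and, in discrete time, for systems with both noise and delays \cite{Akbarzadeh}. The main difficulty is to combine the two certificates. They may call for opposite inputs, and a controller that gives priority to safety can then hold the state away from the target forever.

Existing combinations mostly exclude this conflict by assumption. For deterministic delay-free systems, compatibility of the two inequalities yields a single Lyapunov-barrier function \cite{Mestres, Quartz} and explicit feedback formulas \cite{WangA, Ong}, and the decrease condition for monotone functions of the two certificates is characterized in \cite{WangB}. Some assumption is unavoidable there, since obstacles can rule out every continuous global stabilizer \cite{Koditschek}. Randomness is known to overcome this obstruction in finite-dimensional navigation problems \cite{Paternain, Elamvazhuthi}. For delay-free diffusions, the states that can be steered to an attractor with positive probability or with probability one are described through Zubov's equation in \cite{Camilli}, and almost sure reachability without control is characterized in \cite{Kordabad}. For stochastic time-delay systems, the closest work is that of Pan, Ren and Sun \cite{Pan}. They introduce a stochastic control Lyapunov-Krasovskii functional (SCLKF) $V$ and a stochastic control barrier-Krasovskii functional (SCBKF) $B$, and merge them into a sliding functional $U=\psi(V, B)$. Their main result \cite[Thm.~3]{Pan} is a sufficient condition, argued through the mean of $U^{2}$. It requires the transversality condition $L_{g}U\neq0$ at every history, together with two conditions on the level sets of $U$. For the sum of functionals used in their example, transversality can already fail behind a single obstacle; see Section~\ref{sec-example}.

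In this paper we replace these requirements by a condition that is necessary as well as sufficient. We call the origin safely accessible if, from every safe history, some input brings the state arbitrarily close to it, safely and with positive probability. Suppose that the system has a local SCLKF and a strict SCBKF, and that the noise satisfies an excitation condition, which holds for instance if the diffusion matrix is nonzero whenever the current state is nonzero. We prove that safe accessibility is then equivalent to almost sure safe stabilization by a continuous time-invariant feedback that is locally Lipschitz away from the origin. The strict SCBKF is more demanding than the SCBKF of \cite{Pan}: it is proper, and suitably bounded inputs must decrease it where it is large. We show that the theorem fails without this decrease. No relation between $V$ and $B$ is assumed, and input bounds are allowed if the two functionals respect them.

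The controller has no clock and no random generator. It measures the roughness of the recorded trajectory on several subintervals and converts these numbers into an additional input. A short, small fluctuation of the plant noise thereby selects an input for the next delay interval, and the inputs needed to escape from a trap are approximated with positive probability. Our contributions are (i) the equivalence above, with its pathwise conclusions, and (ii) this feedback formula. The passage from recurrence and positive probability to probability one is classical \cite{Khasminskii, Meyn}. The change of measure is in the spirit of support theorems \cite{Stroock}, and encoding information in negligible perturbations of a signal is an old idea in decentralized control \cite{Sandell}. The two types of functionals and the sigmoid term are adapted from \cite{Pan}, but no result of \cite{Pan} is used in the proofs.

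Section~\ref{sec-prelim} fixes the setting, and Section~\ref{sec-functionals} treats the two functionals. Section~\ref{sec-design} contains the controller and the main theorem. Examples and conclusions follow in Sections~\ref{sec-example} and~\ref{sec-conclusion}.

\section{Preliminaries}
\label{sec-prelim}

We write $\R^{+}:=[0, \infty)$, and $|\cdot|$ is the Euclidean or Frobenius norm. For $\Delta>0$, $\CC$ is the space of continuous maps $[-\Delta, 0]\to\R^{n}$ with the supremum norm $\|\cdot\|$, and $\ball(r):=\{\phi\in\CC: \|\phi\|<r\}$. The history of a path $x$ is $x_{t}(\theta):=x(t+\theta)$, $\theta\in[-\Delta, 0]$. The H\"older seminorm of order $1/3$ is denoted by $[\cdot]_{1/3}$, and $\sat(s):=\min\{1, \max\{0, s\}\}$. A map is locally Lipschitz if it is Lipschitz near each point. The classes $\mathcal{K}$ and $\mathcal{K}_{\infty}$ have their usual meaning.

Besides standard stochastic calculus \cite{Mao, Revuz}, we use three facts.
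\begin{itemize}
\item[(F1)] If the drift and diffusion of an It\^o process $y$ on a compact interval are bounded by $C$, then the mean of $[y]_{1/3}$ has a bound depending only on $C$, the dimensions and the length of the interval. This follows from the Burkholder-Davis-Gundy inequality and Kolmogorov's criterion \cite[Chs.~I, IV]{Revuz}.
\item[(F2)] Almost surely, an It\^o integral is constant on every interval on which its integrand vanishes \cite[Ch.~IV]{Revuz}.
\item[(F3)] If $\omega_{1}, \ldots, \omega_{d}$ are linearly independent over the rationals, then $\{(\sin\omega_{1}a, \ldots, \sin\omega_{d}a): a\geq0\}$ is dense in $[-1, 1]^{d}$. This follows from Kronecker's theorem \cite[Ch.~XXIII]{Hardy}.
\end{itemize}

\subsection{Stochastic Time-Delay Control Systems}

The plant is
\begin{equation}
\label{eq-sys}
dx(t)=(f(x_{t})+g(x_{t})u)dt+\rho(x_{t})dw(t), \quad x_{0}=\xi\in\CC,
\end{equation}
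where $w$ is a $p$-dimensional Brownian motion for a filtration satisfying the usual conditions. The maps $f, g, \rho$ are locally Lipschitz and bounded on bounded sets, with $f(0)=0$ and $\rho(0)=0$. The input lies in $\UU:=\{u\in\R^{m}: |u|\leq\bar{u}\}$, where $0<\bar{u}\leq\infty$, and $\Pi$ is the projection onto $\UU$. For a continuous $h: \CC\to\R$ with $h(0)>0$, the safe histories and the nonzero safe histories form the open sets
\begin{equation*}
\OO:=\{\phi\in\CC: h(\phi)>0\}, \qquad \DD:=\OO\setminus\{0\}.
\end{equation*}
A feedback $k: \OO\to\UU$ is \emph{regular} if it is continuous, locally Lipschitz on $\DD$, and $k(0)=0$. A closed-loop solution whose history reaches $0$ is continued by zero.

\begin{definition}
\label{def-stab}
A regular feedback is \emph{safely stabilizing} if
\begin{enumerate}
\item[(i)] for every $\xi\in\OO$, almost surely the closed-loop solution exists with $x_{t}\in\OO$ for all $t\geq0$, and $x(t)\to0$;
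\item[(ii)] $\pr\{\sup_{t\geq0}\|x_{t}\|>s\}\to0$ as $\xi\to0$, for every $s>0$.
\end{enumerate}
\end{definition}

\begin{definition}
\label{def-access}
The origin is \emph{safely accessible} if, for all $\xi\in\DD$ and $r>0$, there exist, on some filtered probability space with a Brownian motion, a finite stopping time $\vartheta$, a progressively measurable $\UU$-valued $u$ with $\int_{0}^{\vartheta}|u|dt<\infty$, and a solution of \eqref{eq-sys} with $x_{t}\in\OO$ on $[0, \vartheta]$, such that $\pr\{\|x_{\vartheta}\|<r\}>0$.
\end{definition}

In Definition~\ref{def-access}, the input may depend on $\xi$ and $r$, and no lower bound on the probability is prescribed.

\subsection{Local Solutions and Their Perturbations}
\label{subsec-local}

Given a regular feedback $k$ and a locally Lipschitz $\chi: \DD\to[0, 1]$, we use the auxiliary system
\begin{equation}
\label{eq-aux}
\begin{aligned}
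dx(t)&=\Phi(x_{t}, v(t))dt+\rho(x_{t})dw(t), \\
\Phi(\phi, v)&:=f(\phi)+g(\phi)\Pi(k(\phi)+\chi(\phi)v).
\end{aligned}
\end{equation}
Its inputs $v$ are progressively measurable and $\R^{m}$-valued, with $\int_{0}^{T}|v|dt$ bounded by a constant for each $T$. For $v=0$, \eqref{eq-aux} is the closed loop under $k$.

Let $\DD_{j}$ consist of the centers of those open balls of radius greater than $1/j$ that lie in $\DD$ and on which $f, g, \rho, k, \chi$ are $j$-Lipschitz and bounded by $j$. These \emph{localizing sets} are open and increase to $\DD$, and the closure of each lies in the next. The five maps are bounded and Lipschitz on $\DD_{j}$. Replacing them by bounded Lipschitz extensions to $\CC$ gives a \emph{truncated system}, for which
\begin{equation}
\label{eq-lip}
|\Phi(\phi, v)-\Phi(\phi', v')|\leq L(1+|v|)\|\phi-\phi'\|+L|v-v'|
\end{equation}
with a constant $L$. Picard iteration gives it a unique strong solution. Patching these solutions yields the solution of \eqref{eq-aux} in $\DD$ up to a lifetime $\tau_{\infty}$. By uniqueness, closed-loop histories are strong Markov processes, and deterministic inputs can be concatenated by conditioning at the junction time.

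If $\tau_{\infty}<\infty$, then $x_{t}$ has no limit in $\DD$ as $t\uparrow\tau_{\infty}$, because a path with such a limit stays in one $\DD_{j}$. A limit in $\CC$ does exist almost surely on the event that the drift and diffusion remain bounded. This gives a \emph{continuation principle}: a closed-loop solution that stays in a closed bounded subset of $\CC$, contained in $\OO$ and on which $k$ is bounded, either has $\tau_{\infty}=\infty$ or reaches $0$. In both cases it is defined for all $t\geq0$.

A \emph{path set} is an open set $E$ of continuous paths on $[-\Delta, T]$ whose histories lie in $\DD$ for $0\leq t\leq T$. The event $\{x\in E\}$ includes $\tau_{\infty}>T$.

\begin{lemma}
\label{lem-pert}
Let $x$ solve a truncated system with data $(\xi, v)$, and let $y^{\nu}$, $\nu=1, 2, \ldots$, solve
\begin{equation}
\label{eq-pert}
dy=\Phi(y_{t}, v^{\nu})dt+\rho(y_{t})(dw+\beta^{\nu}dt), \quad y_{0}=\xi^{\nu},
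\end{equation}
with the same coefficients, inputs $v^{\nu}$, and bounded progressively measurable $\beta^{\nu}$. Suppose that $\xi^{\nu}\to\xi$ and that
\begin{equation*}
\epsilon_{\nu}:=\int_{0}^{T}(|v^{\nu}-v|+|\beta^{\nu}|)dt\to0 \quad \text{in } L^{2}(\pr).
\end{equation*}
Then, for every path set $E$,
\begin{equation}
\label{eq-lsc}
\liminf_{\nu\to\infty}\pr\{y^{\nu}\in E\}\geq\pr\{x\in E\}.
\end{equation}
If $\beta^{\nu}=0$, then \eqref{eq-lsc} also holds without truncation.
\end{lemma}

\begin{IEEEproof}
Enlarge $L$ so that it bounds $|\rho|$ and the Lipschitz constant of $\rho$. Choose $\varpi>0$ with $L(\varpi+2\sqrt{\varpi})\leq1/2$, and set
\begin{equation*}
\sigma_{i}:=T\wedge\inf\Big\{t: t+\int_{0}^{t}|v|ds\geq i\varpi\Big\}.
\end{equation*}
Then $\sigma_{i}=T$ for some deterministic $i$ independent of $\nu$. The variable $Y_{i}:=\sup_{-\Delta\leq t\leq\sigma_{i}}|y^{\nu}(t)-x(t)|$ is square integrable. By \eqref{eq-lip} and Doob's inequality,
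\begin{equation*}
\|Y_{i+1}\|_{L^{2}}\leq\|Y_{i}\|_{L^{2}}+\tfrac{1}{2}\|Y_{i+1}\|_{L^{2}}+L\|\epsilon_{\nu}\|_{L^{2}}.
\end{equation*}
Hence $\sup_{[-\Delta, T]}|y^{\nu}-x|\to0$ in $L^{2}$, which gives \eqref{eq-lsc} because $E$ is open. Without truncation, apply this to the open set of paths in $E$ whose histories stay in $\DD_{j}$, and let $j\to\infty$.
\end{IEEEproof}

\section{Stochastic Control Functionals}
\label{sec-functionals}

This section introduces the two certificates and derives what follows from them without any compatibility. A locally Lipschitz $W$ on an open subset of $\CC$ is an \emph{It\^o functional} if there are a continuous scalar map $\LL_{a}W$ and a locally Lipschitz row vector $L_{g}W$ such that, with
\begin{equation*}
\LL W(\phi, u):=\LL_{a}W(\phi)+L_{g}W(\phi)u,
\end{equation*}
the process $W(x_{t})-\int_{0}^{t}\LL W(x_{s}, u(s))ds$ is a local martingale along each solution of \eqref{eq-sys} while it remains in that subset. By It\^o's formula, this covers the separable functionals $W_{1}(\phi(0))+W_{2}(\phi)$ of \cite{Pan} with smooth data, and smooth functions of them.

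\subsection{Local Stochastic Control Lyapunov-Krasovskii Functional}

\begin{definition}
\label{def-V}
An It\^o functional $V$ on a ball $\ball(\bar{r})\subset\OO$ is a \emph{local SCLKF} if
\begin{enumerate}
\item[(i)] $\alpha_{1}(|\phi(0)|)\leq V(\phi)\leq\alpha_{2}(\|\phi\|)$ for some $\alpha_{1}, \alpha_{2}\in\mathcal{K}_{\infty}$, and $V(\phi)>0$ for $\phi\neq0$;
\item[(ii)] there are $\gamma, M_{1}\in\mathcal{K}$, locally Lipschitz on $(0, \infty)$ and with $M_{1}(\bar{r})\leq\bar{u}$, such that for $0<\|\phi\|<\bar{r}$,
\begin{equation*}
\min_{|u|\leq M_{1}(\|\phi\|)}\LL V(\phi, u)\leq-2\gamma(V(\phi)).
\end{equation*}
\end{enumerate}
\end{definition}

This is a local form of the SCLKF with the small control property in \cite[Defs.~5, 6]{Pan}. It yields the following standard estimate.

\begin{theorem}
\label{thm-local}
Let $V$ be a local SCLKF and $0<r<\bar{r}$. Let $k$ be a regular feedback that is bounded on $\ball(r)$ and satisfies
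\begin{equation}
\label{eq-C1}
\LL V(\phi, k(\phi))\leq-\gamma(V(\phi)), \quad 0<\|\phi\|\leq r.
\end{equation}
If $\|\xi\|<s\leq r$, then
\begin{equation}
\label{eq-capture}
\pr\{\|x_{t}\|<s\ \forall t\geq0,\ x(t)\to0\}\geq1-\frac{\alpha_{2}(\|\xi\|)}{\alpha_{1}(s)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By the continuation principle, the solution exists up to its exit time $\sigma$ from $\ball(s)$. The process $V(x_{t\wedge\sigma})+\int_{0}^{t\wedge\sigma}\gamma(V(x_{t'}))dt'$ is a nonnegative supermartingale. If $\sigma<\infty$, then $|x(\sigma)|=s$ and $V(x_{\sigma})\geq\alpha_{1}(s)$. Thus $\pr\{\sigma<\infty\}\leq\alpha_{2}(\|\xi\|)/\alpha_{1}(s)$. Almost surely on $\{\sigma=\infty\}$, the integral is finite and $V(x_{t})$ converges. The limit must be $0$, so $x(t)\to0$.
\end{IEEEproof}

We call $\varrho(r):=\alpha_{2}^{-1}(\alpha_{1}(r)/2)<r$ the \emph{capture radius}. By \eqref{eq-capture}, a solution with $\|\xi\|\leq\varrho(r)$ converges to the origin with probability at least $1/2$.

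\subsection{Strict Stochastic Control Barrier-Krasovskii Functional}

For $B: \OO\to\R^{+}$, let $\OO_{R}:=\{\phi\in\OO: \|\phi\|+B(\phi)\leq R\}$.

\begin{definition}
\label{def-B}
An It\^o functional $B: \OO\to\R^{+}$ is a \emph{strict SCBKF} if
\begin{enumerate}
\item[(i)] for each $R$, the set $\{B\leq R\}$ is closed in $\CC$ and $|\phi(0)|$ is bounded on it, and $L_{g}B$ is bounded on $\OO_{R}$;
\item[(ii)] there are $b_{0}, c_{0}, \eta>0$ and a finite, nondecreasing, locally Lipschitz $M_{2}: \R^{+}\to[0, \bar{u}]$ such that
\begin{equation*}
\min_{|u|\leq M_{2}(\|\phi\|+B(\phi))}\LL B(\phi, u)\leq
\begin{cases} c_{0}, & B(\phi)<b_{0}, \\ -2\eta, & B(\phi)\geq b_{0}. \end{cases}
\end{equation*}
\end{enumerate}
\end{definition}

Item (i) expresses properness: $B$ blows up at the boundary of $\OO$ and as $|\phi(0)|\to\infty$. In \cite[Def.~8]{Pan}, the bound on $\LL B$ is positive and tends to zero at the boundary, whereas here it becomes negative. For $\UU=\R^{m}$, the second case of (ii) holds for a suitable $M_{2}$ if, on each $\OO_{R}\cap\{B\geq b_{0}\}$, $\LL_{a}B$ is bounded and $|L_{g}B|$ is bounded away from zero. That is a transversality condition for large $B$ only.

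Given $V$ and $B$, we call a regular feedback $k$ \emph{certified} if it satisfies \eqref{eq-C1} for some $r\in(0, \bar{r})$ and if, for some $b, c>0$ and some nondecreasing $M: \R^{+}\to\R^{+}$,
\begin{equation}
\label{eq-C2}
\begin{aligned}
|k(\phi)|&\leq M(\|\phi\|+B(\phi)) && \text{on } \OO, \\
\LL B(\phi, k(\phi))&\leq c && \text{on } \OO, \\
\LL B(\phi, k(\phi))&\leq-\eta && \text{if } B(\phi)\geq b.
\end{aligned}
\end{equation}
Let $\tau_{A}:=\inf\{t\geq0: x_{t}\in A\}$.

\begin{theorem}
\label{thm-zeroone}
Let $k$ be a certified feedback.
\begin{enumerate}
\item[(i)] For every $\xi\in\OO$, almost surely the solution exists with $x_{t}\in\OO$ for all $t\geq0$.
\item[(ii)] There is a compact set $\KK\subset\OO$, on which $[\cdot]_{1/3}$ is bounded, such that $\tau_{\KK}<\infty$ almost surely for every $\xi\in\OO$. It depends on $k$ only through $b, c, M$.
\item[(iii)] If $\ball(\varrho(r))$ is reached with positive probability from every $\xi\in\KK$, then $k$ is safely stabilizing. Moreover, for every $s>0$ there is $C_{s}<\infty$ such that
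\begin{equation}
\label{eq-time}
\ep[\tau_{\ball(s)}]\leq C_{s}(1+B(\xi)), \quad \forall\xi\in\OO.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For each $T>0$, the process $B(x_{t})+c(T-t)$ is a nonnegative local supermartingale for $t\leq T$, as long as the solution exists. With the supremum taken over these times,
\begin{equation}
\label{eq-max}
\pr\{\sup\nolimits_{t}B(x_{t})\geq R\}\leq(B(\xi)+cT)/R.
\end{equation}
Thus $B(x_{t})$, and hence $|x(t)|$, is almost surely bounded up to time $T$. The history stays in one of the closed bounded sets $\OO_{R}$, and the continuation principle gives (i).

Next, let $A$ be open or closed, and suppose that $\pr\{\tau_{A}\leq T\}\geq p_{0}>0$ whenever $B(\xi)\leq b$. We claim that, for all $\xi\in\OO$,
\begin{equation}
\label{eq-trial}
\ep[\tau_{A}]\leq\frac{B(\xi)}{\eta}+\frac{1}{p_{0}}\Big(T+\frac{b+cT}{\eta}\Big).
\end{equation}
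Let $\sigma_{0}$ be the first time with $B(x_{t})\leq b$, and let $\sigma_{i+1}$ be the first such time not earlier than $\sigma_{i}+T$. By \eqref{eq-C2} and optional stopping, $\ep[\sigma_{0}]\leq B(\xi)/\eta$. Given the past at $\sigma_{i}$, the mean of $B(x_{\sigma_{i}+T})$ is at most $b+cT$, so the mean of $\sigma_{i+1}-\sigma_{i}$ is at most $T+(b+cT)/\eta$. The strong Markov property gives $\pr\{\tau_{A}>\sigma_{i}\}\leq(1-p_{0})^{i}$. Taking expectations in
\begin{equation*}
\tau_{A}\leq\sigma_{0}+\sum_{i\geq0}(\sigma_{i+1}-\sigma_{i})\mathbf{1}_{\{\tau_{A}>\sigma_{i}\}}
\end{equation*}
proves \eqref{eq-trial}.

For (ii), let $B(\xi)\leq b$, $R:=4(b+2c\Delta)$ and $R':=\sup\{|\phi(0)|: B(\phi)\leq R\}$. Let $\sigma$ be the first time with $B(x_{t})\geq R$. By \eqref{eq-max}, $\pr\{\sigma\leq2\Delta\}\leq1/4$. For $\Delta\leq t\leq\sigma$ we have $x_{t}\in\OO_{R+R'}$. Hence the drift and diffusion of $x(\cdot\wedge\sigma)$ on $[\Delta, 2\Delta]$ have a bound that depends on $k$ only through $b, c, M$. By (F1), there is a constant $H$ of the same kind such that the H\"older seminorm of this process exceeds $H$ with probability at most $1/4$. The set
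\begin{equation*}
\KK:=\{\phi\in\OO_{R+R'}: [\phi]_{1/3}\leq H\}
\end{equation*}
is compact by the Arzel\`a-Ascoli theorem, and $\pr\{x_{2\Delta}\in\KK\}\geq1/2$. Now (ii) follows from \eqref{eq-trial}.

For (iii), fix $s>0$. By the hypothesis and Theorem~\ref{thm-local}, $x(t)\to0$ with positive probability from every $\xi\in\KK$. If $\xi\notin\ball(s)$, there is therefore a rational time at which $x_{t}\in\ball(s)\setminus\{0\}$ with positive probability. By Lemma~\ref{lem-pert}, this probability is bounded away from zero near $\xi$. By compactness, there are $T', p'>0$ with $\pr\{\tau_{\ball(s)}\leq T'\}\geq p'$ on $\KK$. Then \eqref{eq-trial} with $T=2\Delta+T'$ and $p_{0}=p'/2$ gives \eqref{eq-time}. For $s<r$, apply \eqref{eq-capture} at time $\tau_{\ball(s)}$ to obtain $\pr\{x(t)\to0\}\geq1-\alpha_{2}(s)/\alpha_{1}(r)$, and let $s\to0$. Item (ii) of Definition~\ref{def-stab} follows directly from \eqref{eq-capture}.
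\end{IEEEproof}

Theorem~\ref{thm-zeroone} reduces the problem to finding a certified feedback that reaches the capture ball with positive probability.

\section{History-Based Controller Design}
\label{sec-design}

From now on, $V$ is a local SCLKF and $B$ is a strict SCBKF. We first construct a nominal controller. For $M\geq0$, $\epsilon>0$ and a row vector $\mathfrak{q}$, let
\begin{equation*}
\kappa(M, \epsilon, \mathfrak{q}):=-\frac{M^{2}\mathfrak{q}^{\top}}{M|\mathfrak{q}|+\epsilon}.
\end{equation*}
Then $|\kappa|\leq M$ and $\mathfrak{q}\kappa\leq-M|\mathfrak{q}|+\epsilon$, so $\kappa$ minimizes $\mathfrak{q}u$ over $|u|\leq M$ up to an error $\epsilon$. Choose $0<r_{0}<\bar{r}/2$ so small that $B$, $\LL_{a}B$ and $L_{g}B$ are bounded on $\ball(2r_{0})$. With $k_{V}(0):=0$ and $\lambda(\phi):=\sat(\|\phi\|/r_{0}-1)$, define
\begin{align}
k_{V}(\phi)&:=\kappa\big(M_{1}(\|\phi\|), \gamma(V(\phi)), L_{g}V(\phi)\big), \nonumber\\
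k_{B}(\phi)&:=\kappa\big(M_{2}(\|\phi\|+B(\phi)), \eta, L_{g}B(\phi)\big), \nonumber\\
\label{eq-k0}
k_{0}(\phi)&:=(1-\lambda(\phi))k_{V}(\phi)+\lambda(\phi)k_{B}(\phi),
\end{align}
where the first term is zero for $\|\phi\|\geq2r_{0}$. The feedback $k_{0}$ is regular and satisfies \eqref{eq-C1} with $r=r_{0}$. Outside $\ball(2r_{0})$ it satisfies \eqref{eq-C2} with $(b, c, M)=(b_{0}, c_{0}+\eta, M_{2})$. Enlarging $b$, $c$ and $M$ takes care of $\ball(2r_{0})$. Hence $k_{0}$ is certified.

The nominal closed loop is safe, but it need not converge. Its \emph{trap set} is
\begin{equation*}
\TT:=\{\xi\in\DD: \pr\{x(t)\to0\}=0 \text{ under } k_{0}\}.
\end{equation*}
Let $r_{1}:=\varrho(r_{0})$ and $r_{2}:=\varrho(r_{1}/2)$. By Theorem~\ref{thm-local}, $\|\xi\|>r_{1}$ on $\TT$, and $\xi\notin\TT$ exactly when the nominal solution reaches $\ball(r_{1})$ with positive probability. By Lemma~\ref{lem-pert}, $\OO\setminus\TT$ is open. A nominal solution that starts in $\TT$ almost surely stays there: this holds at rational times by the Markov property, and then at all times because $\TT$ is closed in $\OO$. Our \emph{excitation condition} concerns only this set.

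\begin{assumption}
\label{asp-noise}
No solution of $\dot{y}(t)=f(y_{t})+g(y_{t})u(t)$ with a bounded measurable $\UU$-valued input satisfies both $y_{t}\in\TT$ and $\rho(y_{t})=0$ for all $t\in[0, \Delta]$.
\end{assumption}

The assumption can often be checked without knowing $\TT$. It holds if there is $\theta_{0}\in[-\Delta, 0]$ such that, for $\phi\in\OO$,
\begin{equation}
\label{eq-simple}
\phi(\theta_{0})\neq0 \quad\Longrightarrow\quad \rho(\phi)\neq0.
\end{equation}
Indeed, $\rho(y_{t})=0$ on $[0, \Delta]$ then forces $y_{\Delta+\theta_{0}}=0\notin\TT$. Condition \eqref{eq-simple} allows $\rho$ to have rank one and arbitrarily small size.

We now add a term that lets the state leave $\TT$. Fix an integer $N\geq1$ and $\delta>0$. For $j=1, \ldots, N$, let $I_{j}:=[-j\Delta/N, -(j-1)\Delta/N]$ and
\begin{equation*}
\mu_{j}(\phi):=\frac{1}{\delta}\max_{\substack{\theta, \theta'\in I_{j}\\ |\theta-\theta'|\leq\delta^{4}}}|\phi(\theta)-\phi(\theta')|.
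\end{equation*}
Each $\mu_{j}$ is a Lipschitz seminorm on $\CC$. Define $\mathbf{d}: \CC\to\R^{m}$ and two cutoffs by
\begin{align*}
\mathbf{d}_{i}(\phi)&:=N\sum_{j=1}^{N}\sin\big(\pi^{i+jm}\mu_{j}(\phi)\big), \quad i=1, \ldots, m, \\
\chi_{\infty}(\phi)&:=\sat(2\|\phi\|/r_{1}-1), \\
\chi_{N}(\phi)&:=\chi_{\infty}(\phi)\sat(N-\|\phi\|-B(\phi)).
\end{align*}
The $mN$ frequencies $\pi^{i+jm}$ are distinct powers of a transcendental number, so they are linearly independent over the rationals. The proposed controller is
\begin{equation}
\label{eq-k}
k_{N, \delta}(\phi):=\Pi\big(k_{0}(\phi)+\chi_{N}(\phi)\mathbf{d}(\phi)\big).
\end{equation}

\begin{theorem}
\label{thm-main}
Let the system \eqref{eq-sys} admit a local SCLKF and a strict SCBKF, and let Assumption~\ref{asp-noise} hold. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The origin is safely accessible.
\item[(b)] Some regular feedback is safely stabilizing.
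\item[(c)] There is $N_{0}$ such that, for each $N\geq N_{0}$, there is $\delta_{0}(N)>0$ for which the controller \eqref{eq-k} is safely stabilizing and satisfies \eqref{eq-time} whenever $0<\delta\leq\delta_{0}(N)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly (c) implies (b). To get (a) from (b), use the closed-loop input and stop on reaching $\ball(r/2)$. We assume (a) and prove (c) in five steps. In Steps 1 and 2, the system \eqref{eq-aux} is taken with $(k, \chi)=(k_{0}, \chi_{\infty})$.

\emph{Step 1: For each $\zeta\in\TT$, there are $T'>0$ and a bounded deterministic input $\bar{v}$ under which, with positive probability, the solution of \eqref{eq-aux} from $\zeta$ stays in $\DD$ on $[0, T']$ and has $x_{T'}\notin\TT$.}

Take $(x, u, \vartheta)$ from Definition~\ref{def-access} for the initial history $\zeta$ and $r=r_{1}$. Let $\vartheta'$ be the minimum of $\vartheta$ and the first time with $\|x_{t}\|\leq r_{1}$. On $[0, \vartheta']$ we have $\chi_{\infty}(x_{t})=1$, so $x$ satisfies \eqref{eq-aux} with $v:=u-k_{0}(x_{t})$. With positive probability $\|x_{\vartheta'}\|=r_{1}$, and then $x_{t}\notin\TT$ for $t$ near $\vartheta'$. Hence there are constants $T', \Lambda>0$ such that
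\begin{equation*}
\pr\Big\{T'<\vartheta',\ \int_{0}^{T'}|v|dt<\Lambda,\ x_{T'}\notin\TT\Big\}>0.
\end{equation*}
Switch $v$ off at $\vartheta'$ or when $\int_{0}^{t}|v|ds$ reaches $\Lambda$, whichever comes first. The resulting solution of \eqref{eq-aux} lies with positive probability in the path set $E'$ defined by $y_{T'}\notin\TT$.

By truncation, approximation by elementary processes and rounding, there are adapted step processes $v^{\nu}$, with deterministic switching times and finitely many values, such that $\int_{0}^{T'}|v^{\nu}-v|dt\to0$ in $L^{2}$. By Lemma~\ref{lem-pert}, the solution for some $v^{\nu}$ lies in $E'$ with positive probability. This $v^{\nu}$ has finitely many sample paths. For one of them, $\bar{v}$, the intersection of that event with $\{v^{\nu}=\bar{v}\}$ has positive probability. By pathwise uniqueness, the solutions for $v^{\nu}$ and $\bar{v}$ agree up to the stopping time at which these inputs first differ. Thus $\bar{v}$ has the required property. The law of its solution does not depend on the probability space.

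\emph{Step 2: For each $\xi\in\DD$, there are $T>0$, times $0<s_{1}<\cdots<s_{q}<T$ with $q\geq0$, and a bounded deterministic input $v$ vanishing outside $\bigcup_{l}[s_{l}, s_{l}+\Delta)$, such that the solution of \eqref{eq-aux} lies with positive probability in the path set}
\begin{equation}
\label{eq-E}
\begin{aligned}
E:=\{y:\ &y_{t}\in\DD \text{ on } [0, T],\ \|y_{T}\|<r_{2}, \\
&\rho(y_{s_{l}})\neq0 \text{ for } l=1, \ldots, q\}.
\end{aligned}
\end{equation}

If $\xi\notin\TT$, take $v=0$, $q=0$ and a suitable rational $T$. Let $\xi\in\TT$, and apply $v=0$ on $[0, \Delta)$. The law of $x_{\Delta}$ is carried by the separable space $\TT$, so its support contains some $\zeta\in\TT$. By Lemma~\ref{lem-pert}, the input $\bar{v}$ of Step 1 works from every history near $\zeta$. Continue with $v(t):=\bar{v}(t-\Delta)$. With positive probability, the history stays in $\TT$ on $[0, \Delta]$, stays in $\DD$ on $[0, \Delta+T']$, and ends outside $\TT$.

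On this event, let $\sigma:=\inf\{t: x_{t}\notin\TT\}$. Then $\Delta\leq\sigma<\Delta+T'$ and $x_{t}\in\TT$ on $[0, \sigma]$. If $\rho(x_{s})$ vanished on $[t-\Delta, t]$ for some $t\in[\Delta, \sigma]$, then by (F2) the path would contradict Assumption~\ref{asp-noise}. By continuity, each such $t$ therefore lies in an interval $(s, s+\Delta)$ with rational $s>0$ and $\rho(x_{s})\neq0$. Finitely many of these open intervals cover $[\Delta, \sigma]$. They also cover $[\Delta, T_{1}]$ for some rational $T_{1}\in(\sigma, \Delta+T')$ with $x_{T_{1}}\notin\TT$.

There are only countably many choices of these rational numbers, so one choice $s_{1}<\cdots<s_{q}<T_{1}$ is valid with positive probability. Fix it, and set $v=0$ after $T_{1}$. From $x_{T_{1}}\in\DD\setminus\TT$ the nominal solution converges with positive probability. Hence a suitable rational $T>T_{1}$ completes Step 2.

\emph{Step 3: Inputs of a special form suffice, with one $N$ for all initial histories.}

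For $a\geq0$, let $\Psi_{N}(a, \cdot): \R\to\R^{m}$ vanish outside $[0, \Delta)$ and have $i$th component $N\sin(\pi^{i+jm}a)$ on $[(j-1)\Delta/N, j\Delta/N)$. An \emph{$N$-plan} for $\xi$ consists of $T>0$, times $0<s_{1}<\cdots<s_{q}<T$ with $s_{l+1}-s_{l}>\Delta/N$, and numbers $a_{l}\geq0$, such that the solution of \eqref{eq-aux} from $\xi$ with $(k, \chi)=(k_{0}, \chi_{N})$ and
\begin{equation}
\label{eq-plan}
v(t)=\sum_{l=1}^{q}\Psi_{N}(a_{l}, t-s_{l})
\end{equation}
lies in the set \eqref{eq-E} with positive probability. We claim that there is $N_{0}$ such that every $\xi\in\DD$ has an $N$-plan for every $N\geq N_{0}$.

First fix $\xi$, and split the input of Step 2 as $v=\sum_{l}v_{l}$, where $v_{l}$ is bounded and vanishes outside $[s_{l}, s_{l}+\Delta)$. Average $v_{l}$ over the $N$ equal cells of this interval. These step functions converge to $v_{l}$ in $L^{1}$, and their values lie in $[-N, N]^{m}$ for large $N$. By (F3), each is then within $1/N$, uniformly, of $\Psi_{N}(a_{l}^{N}, \cdot-s_{l})$ for some $a_{l}^{N}\geq0$. Thus inputs of the form \eqref{eq-plan} converge to $v$ in $L^{1}$.

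For large $R$, the paths in $E$ with $\|y_{t}\|+B(y_{t})<R$ on $[0, T]$ form a path set that still has positive probability. Along these paths, $\chi_{N}=\chi_{\infty}$ if $N\geq R+1$. Apply Lemma~\ref{lem-pert} along arbitrary sequences $\xi^{\nu}\to\xi$ and $N_{\nu}\to\infty$. It follows that there are an open neighborhood $G_{\xi}\subset\DD$ of $\xi$ and a number $N_{\xi}$ such that, for each $N\geq N_{\xi}$, a single $N$-plan serves all histories in $G_{\xi}$.

Let $\KK_{0}$ be the set given by Theorem~\ref{thm-zeroone}(ii) for $k_{0}$. Cover the compact set $\KK_{0}\cap\TT$ by finitely many $G_{\xi}$, and let $N_{0}\geq1$ bound the corresponding $N_{\xi}$. Let $N\geq N_{0}$. A history outside $\TT$ has a plan with $q=0$. From a history in $\TT$, the nominal solution almost surely reaches $\KK_{0}\cap\TT$. At some deterministic time $t_{0}$, it therefore lies in one of the chosen neighborhoods with positive probability. The plan of that neighborhood, delayed by $t_{0}$, proves the claim.

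\emph{Step 4: Let $\xi\in\DD$ have an $N$-plan, let $\xi^{\nu}\to\xi$ with $[\xi^{\nu}]_{1/3}$ bounded, and let $\delta_{\nu}\to0$. For large $\nu$, the closed loop under $k_{N, \delta_{\nu}}$ reaches $\ball(r_{2})$ from $\xi^{\nu}$ with positive probability.}

Let $x$ and $v$ be the solution and input of the plan. Choose unit vectors $e_{l}\in\R^{p}$, a number $\epsilon>0$ and a localizing set $\DD'$ such that $x$ lies with positive probability in
\begin{equation*}
E^{*}:=\{y\in E: y_{t}\in\DD'\ \forall t,\ |\rho(y_{s_{l}})e_{l}|>\epsilon\ \forall l\}.
\end{equation*}
Pass to the system truncated outside $\DD'$, and write $\delta=\delta_{\nu}$. For large $\nu$, the intervals $[s_{l}, s_{l}+\delta^{4}]$ are disjoint and lie in $[0, T]$.

We define a solution $y=y^{\nu}$ of \eqref{eq-pert} as follows. Let $\tau$ be the first $s_{l}$ with $|\rho(y_{s_{l}})e_{l}|\leq\epsilon$, and let $\tau:=T$ if there is none. Put $v^{\nu}(t):=\mathbf{d}(y_{t})$ for $t<\tau$ and $v^{\nu}(t):=v(t)$ for $t\geq\tau$, and let
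\begin{equation*}
\beta^{\nu}(t):=\sum_{l:\, s_{l}<\tau}\frac{a_{l}\delta^{-3}e_{l}}{|\rho(y_{s_{l}})e_{l}|}\mathbf{1}_{[s_{l}, s_{l}+\delta^{4})}(t).
\end{equation*}
Since $\mathbf{d}$ is bounded and Lipschitz, $y$ is obtained by solving Lipschitz equations successively between the times $s_{l}$. The inputs $v^{\nu}$ are bounded uniformly in $\nu$, and
\begin{equation}
\label{eq-kick}
\int_{0}^{T}|\beta^{\nu}|dt\leq\frac{\delta}{\epsilon}\sum_{l}a_{l}.
\end{equation}

We show that $v^{\nu}$ approaches $v$. Write $O_{\pr}(\delta^{\alpha})$ for a quantity whose supremum over time, divided by $\delta^{\alpha}$, is bounded in probability as $\nu\to\infty$. Let $Q(t):=\int_{0}^{t}\rho(y_{s})\beta^{\nu}(s)ds$, with $Q=0$ on $[-\Delta, 0]$. By (F1) and the bound on $[\xi^{\nu}]_{1/3}$, the increments of $y-Q$ over steps of length at most $\delta^{4}$ in $[-\Delta, T]$ are $O_{\pr}(\delta^{4/3})$. By \eqref{eq-kick}, those of $y$ are $O_{\pr}(\delta)$. Thus $\rho(y_{t})-\rho(y_{s_{l}})=O_{\pr}(\delta)$ on $[s_{l}, s_{l}+\delta^{4}]$. Using \eqref{eq-kick} again, we get $Q=J+O_{\pr}(\delta^{2})$, where
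\begin{equation*}
J(t):=\sum_{l:\, s_{l}<\tau}a_{l}\delta\,\sat\Big(\frac{t-s_{l}}{\delta^{4}}\Big)\frac{\rho(y_{s_{l}})e_{l}}{|\rho(y_{s_{l}})e_{l}|}.
\end{equation*}
Since $\mu_{j}$ is a seminorm,
\begin{equation}
\label{eq-mu}
|\mu_{j}(y_{t})-\mu_{j}(J_{t})|\leq\mu_{j}(y_{t}-J_{t})=O_{\pr}(\delta^{1/3}).
\end{equation}

Exclude the times $t$ for which an endpoint of some window $t+I_{j}$ lies in some $[s_{l}, s_{l}+\delta^{4}]$. They form a set of measure at most $q(N+1)\delta^{4}$. For every other $t<\tau$, each of these short intervals is either contained in a given window or disjoint from it. No window contains two of them, because $s_{l+1}-s_{l}>\Delta/N$. Therefore $\mu_{j}(J_{t})=a_{l}$ if $(j-1)\Delta/N<t-s_{l}<j\Delta/N$, and $\mu_{j}(J_{t})=0$ if there is no such $l$. Comparison with \eqref{eq-plan} gives $\mathbf{d}(J_{t})=v(t)$. Since $N$ is fixed, \eqref{eq-mu} shows that $\int_{0}^{T}|v^{\nu}-v|dt\to0$ in probability, and by boundedness in $L^{2}$. Together with \eqref{eq-kick}, Lemma~\ref{lem-pert} gives $\pr\{y^{\nu}\in E^{*}\}>0$ for large $\nu$.

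For fixed $\nu$, the process $\beta^{\nu}$ is bounded. By Girsanov's theorem, $\tilde{w}:=w+\int_{0}^{\cdot}\beta^{\nu}dt$ is a Brownian motion on $[0, T]$ under a measure $\tilde{\pr}$ equivalent to $\pr$. Until $\tau$ or the exit from $\DD'$, the process $y^{\nu}$ solves \eqref{eq-sys} with feedback $k_{N, \delta}$ and noise $\tilde{w}$. On $\{y^{\nu}\in E^{*}\}$ we have $\tau=T$ and there is no exit. By pathwise uniqueness, $y^{\nu}$ coincides on this event with the closed-loop solution driven by $\tilde{w}$. The event has positive $\tilde{\pr}$-probability, and $\|y^{\nu}_{T}\|<r_{2}$ on it. This proves Step 4.

\emph{Step 5: Conclusion.}

Fix $N\geq N_{0}$. The feedback $k_{N, \delta}$ is regular. It equals $k_{0}$ for $\|\phi\|\leq r_{1}/2$ and outside $\OO_{N}$, and $|k_{N, \delta}-k_{0}|\leq\sqrt{m}N^{2}$ everywhere. Since $L_{g}B$ is bounded on $\OO_{N}$, the feedback is certified with $r=r_{1}/2$ and with $b, c, M$ independent of $\delta$. Hence the compact set $\KK$ of Theorem~\ref{thm-zeroone} is the same for all $\delta$.

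For all small $\delta$, the ball $\ball(r_{2})$ is reached with positive probability from every point of $\KK$. Otherwise there would be $\delta_{\nu}\to0$ and $\xi^{\nu}\in\KK\setminus\ball(r_{2})$ for which this probability is zero. A subsequence of $\xi^{\nu}$ converges to some $\xi\in\DD$, which has an $N$-plan by Step 3, and this contradicts Step 4. Since $r_{2}=\varrho(r_{1}/2)$, Theorem~\ref{thm-zeroone}(iii) gives (c).
\end{IEEEproof}

The plans occur only in the proof. Evaluating \eqref{eq-k} requires neither the plans nor the set $\TT$. On the other hand, $N_{0}$ and $\delta_{0}(N)$ come from compactness, and the escape from $\TT$ relies on rare fluctuations. The constants in \eqref{eq-time} depend on $N$ and $\delta$ and may be very large.

The proof uses only that $k_{0}$ is certified, so any certified feedback can serve as the nominal one. Suppose that under such a feedback some It\^o functional $U\geq\alpha(|\phi(0)|)$ satisfies $\LL U\leq-\tilde{\gamma}(U)$ on all of $\DD$, with $\alpha, \tilde{\gamma}\in\mathcal{K}$. This is the kind of global decrease that transversality is used to obtain in \cite{Pan}. The supermartingale argument of Theorem~\ref{thm-local} then gives $\TT=\varnothing$, so Assumption~\ref{asp-noise} and statement (a) hold automatically. The next criterion does not need $\TT=\varnothing$.

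\begin{proposition}
\label{prop-rank}
Let the system \eqref{eq-sys} admit a local SCLKF and a strict SCBKF. Let $\UU=\R^{m}$ and $\OO=\{\phi: \phi(0)\in D\}$, where $D\subset\R^{n}$ is open and connected. If $\Gamma(\phi):=[\,g(\phi)\ \ \rho(\phi)\,]$ has rank $n$ whenever $\phi(0)\in D\setminus\{0\}$, then the origin is safely accessible. If \eqref{eq-simple} also holds, then so does statement (c) of Theorem~\ref{thm-main}.
\end{proposition}

\begin{IEEEproof}
Fix $r>0$. For $\xi\notin\TT$, the nominal input suffices. For $\xi\in\TT$, the nominal solution has $x_{\Delta}\neq0$ almost surely. Hence, for some $t_{0}\in[0, \Delta]$, the support of the law of $x_{t_{0}}$ contains a history $\zeta$ with $\zeta(0)\in D\setminus\{0\}$. Every component of $D\setminus\{0\}$ has $0$ in its closure. There is thus a path $z$ with $z_{t_{0}}=\zeta$ and $\|z_{T}\|<r/2$ that is continuously differentiable with values in $D\setminus\{0\}$ on $[t_{0}, T]$. Choose $0<\epsilon<r/2$ such that, within distance $\epsilon$ of the compact set $\{z_{t}: t_{0}\leq t\leq T\}$, we have $\phi(0)\in D\setminus\{0\}$ and $\Gamma$ has a bounded continuous right inverse $\Gamma^{\dagger}$. Let $C$ bound $|\rho|$ there.

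Use $k_{0}$ until $t_{0}$, and let $A:=\{\|x_{t_{0}}-\zeta\|<\epsilon/2\}$, so that $\pr(A)>0$. Off $A$, put $\vartheta:=t_{0}$. On $A$, continue by
\begin{equation*}
dx=(\dot{z}-K(x-z))dt+\rho(x_{t})dw
\end{equation*}
until $\vartheta:=T\wedge\inf\{t\geq t_{0}: |x(t)-z(t)|=\epsilon\}$. The drift of $|x-z|^{4}$ is at most $-4K|x-z|^{4}+6C^{2}|x-z|^{2}\leq9C^{4}/(4K)$. Hence
\begin{equation*}
\pr\{|x(\vartheta)-z(\vartheta)|=\epsilon\mid A\}\leq\frac{1}{16}+\frac{9C^{4}T}{4K\epsilon^{4}}<1
\end{equation*}
for large $K$, and so $\pr\{\|x_{\vartheta}\|<r\}>0$. On $[t_{0}, \vartheta)$, define bounded processes by $(u, \beta):=\Gamma^{\dagger}(x_{t})(\dot{z}-K(x-z)-f(x_{t}))$, and let $\beta=0$ elsewhere. Then $x$ solves \eqref{eq-sys} with input $u$ and noise $w+\int_{0}^{\cdot}\beta dt$, which is a Brownian motion under an equivalent measure. This proves safe accessibility, and the last assertion follows from Theorem~\ref{thm-main}.
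\end{IEEEproof}

\section{Illustrative Examples}
\label{sec-example}

Consider a planar system with one scalar noise and a circular obstacle centered at $z:=(3, 0)$:
\begin{equation}
\label{eq-ex}
\begin{aligned}
dx(t)&=(x(t-\Delta)+u)dt+\varsigma x(t)dw(t), \\
h(\phi)&=|\phi(0)-z|^{2}-1,
\end{aligned}
\end{equation}
where $\UU=\R^{2}$ and $\varsigma\neq0$. Let
\begin{align*}
V(\phi)&:=|\phi(0)|^{2}+\int_{-\Delta}^{0}e^{\theta}|\phi(\theta)|^{2}d\theta, \\
B(\phi)&:=|\phi(0)|^{2}+1/h(\phi).
\end{align*}
The input $u=-\phi(-\Delta)-(1+\varsigma^{2}/2)\phi(0)$ gives $\LL V\leq-V$, so $V$ is a local SCLKF. Regard $B$ as a function of $x=\phi(0)$, and let $S(x):=\frac{1}{2}\varsigma^{2}x^{\top}\nabla^{2}B(x)x$. Since $|\nabla B|\to\infty$ as $B\to\infty$, there is $b_{0}$ with $|\nabla B|\geq1$ on $\{B\geq b_{0}\}$. On this set, the input
\begin{equation*}
u=-\phi(-\Delta)-(2+|S|)\nabla B/|\nabla B|
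\end{equation*}
gives $\LL B\leq-2$. On $\{B<b_{0}\}$, the input $u=-\phi(-\Delta)$ gives $\LL B=S$, which is bounded there. Both inputs are bounded on each $\OO_{R}$, so $B$ is a strict SCBKF. By Proposition~\ref{prop-rank}, the controller \eqref{eq-k} with suitable $N$ and $\delta$ is safely stabilizing, however small $\varsigma\neq0$ is.

Transversality and compatibility both fail here. Consider the constant histories $(s, 0)$ with $s>4$. For $U=V+aB$ with $a>0$, which is the form used in the example of \cite{Pan},
\begin{equation*}
L_{g}U=\big(2(1+a)s-2a(s-3)/h^{2},\ 0\big)
\end{equation*}
vanishes at some $s>4$. Moreover, $\LL V=2s(s+u_{1})+\varsigma^{2}s^{2}\leq0$ forces $s+u_{1}<0$. For $s$ near $4$ this gives $\LL B\geq S$, and $S\to\infty$ as $s\downarrow4$. Finally, every regular feedback that commutes with the reflection in the horizontal axis, including $k_{0}$, keeps solutions from these histories on that axis. They cannot pass the obstacle, so $\TT\neq\varnothing$.

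The same system shows that Assumption~\ref{asp-noise} cannot be omitted. For $\varsigma=0$, both functionals remain valid, and the origin is safely accessible by Proposition~\ref{prop-rank}. Suppose that a safely stabilizing feedback existed. The solutions from constant histories on the circle $|x-z|=2$ would depend continuously on the initial point. By stability and compactness, they would all lie in the unit disk at some common time. This would contract a loop around the obstacle without meeting the obstacle, which is impossible. It is the classical obstruction \cite{Koditschek}.

The decrease in Definition~\ref{def-B} cannot be omitted either. Take $n=1$, $g=0$, $h(\phi)=1-\phi(0)^{2}$ and
\begin{equation*}
dx=-x\sat(2-4|x|)dt+x(1-x^{2})dw.
\end{equation*}
The functional $V=\phi(0)^{2}+\frac{1}{2}\int_{-\Delta}^{0}e^{\theta}\phi(\theta)^{2}d\theta$ satisfies $\LL V\leq-V/2$ on $\ball(1/4)$. The diffusion coefficient is nonzero for $0<|x|<1$, so \eqref{eq-simple} holds and the origin is safely accessible. With $\ell:=\ln(e/h)$, we have $\LL\ell\leq x^{2}+x^{4}\leq2$. Hence $B:=1+\ln\ell$ satisfies $\LL B<3/\ln(e/h)$, which is an inequality of the type in \cite[Def.~8]{Pan}. However, the solution from $x(0)=3/4$, stopped at $1/2$, is a martingale with values in $[1/2, 1]$. It reaches $1/2$ with probability at most $1/2$, and no feedback can change this.

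\section{Conclusion}
\label{sec-conclusion}

For stochastic time-delay systems with a local SCLKF, a strict SCBKF and noise that satisfies the excitation condition, safe accessibility with positive probability was shown to be necessary and sufficient for almost sure safe stabilization by a regular feedback. The controller obtains the randomness it needs from the recorded trajectory, and it requires neither transversality nor compatibility of the two functionals. Computable bounds for its parameters, useful estimates of the escape time, and robustness to errors in the measured history remain open.

\end{document}
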